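# The Exact λ–ε Trade-off for Q(λ) with Control Variate and without Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling makes multi-step off-policy learning correct, at the price of high variance. Keeping the control variate of Expected Sarsa(λ) and dropping the importance ratios gives the Q(λ) algorithm with off-policy corrections. For control, it is known to converge when $\lambda<\frac{1-\gamma}{2\gamma}$. It has been open since 2016 how much larger λ may be when the behavior policy stays within total variation distance ε of the greedy policy. We show that the exact threshold is
$$\lambda=\frac{1-\gamma}{\gamma(\varepsilon+\sqrt\varepsilon)}.$$
Below it, the synchronous iteration converges on every finite MDP, with expected or sampled updates. Above it, the operator iteration can cycle. Thus the trade-off known for policy evaluation fails for control, even with ordinary ε-greedy exploration. We also find the exact thresholds for asynchronous control, for control with cut traces, and for policy evaluation.

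## 1 Introduction

Multi-step off-policy learning must correct for the difference between the target policy π and the behavior policy μ. Yang et al. (2019) study Expected Sarsa(λ) with two corrections, an importance ratio and a control variate. The control variate turns the λ-return into the current estimate plus a weighted sum of TD errors. The expected update is then a resolvent applied to the Bellman residual, and they read stability from its matrix.

In this paper, we study the algorithm that keeps the control variate and drops the ratio. Its control version is the "naive Q(λ)" of Sutton and Barto (1998), first analyzed by Harutyunyan et al. (2016). Let ε bound the total variation distance between π and μ, and put
$$h=\frac{\gamma\lambda}{1-\gamma}.$$
Harutyunyan et al. prove convergence in two cases: **(I)** for policy evaluation, when $2h\varepsilon<1$; **(II)** for control, when $2h<1$. (Their ε is the $\ell_1$ distance, which is twice ours.)

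Condition (I) is their λ–ε trade-off: the closer the policies, the longer the trace may be. Condition (II) gains nothing from closeness, and at $\gamma=0.99$ it allows only $\lambda\lesssim0.005$. They gave experimental evidence of a trade-off for control and left its proof open. To our knowledge it has remained open.

The natural guess is that (I) also governs control. We show that a trade-off exists, but that it is governed by $\sqrt\varepsilon$. The difficulty is that the control operator need not be a contraction. Our proof tracks overestimation, underestimation and the negative part of the Bellman residual on three different scales.

### Contributions

- We prove that the exact threshold for control is $h(\varepsilon+\sqrt\varepsilon)=1$ (Theorems 1 and 2). For ε-greedy behavior, cycles first appear at the same value of $h$ up to a factor $1+O(\sqrt\varepsilon)$.
- We show that a small step-size restores condition (I) for expected ε-greedy updates (Theorem 3), and that the exact threshold for asynchronous updates is $h(1+\varepsilon)=1$ (Theorem 4).
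- We show that Watkins's Q(λ) and Retrace(λ), with greedy targets and arbitrary initial values, have the exact threshold $h\varepsilon=1$ (Theorem 5).
- We find the exact threshold for policy evaluation at every constant step-size (Theorem 6).

## 2 Preliminaries and Notation

**Reinforcement Learning** We consider a finite MDP with transition kernel $P$, mean reward $r$ and discount $\gamma\in(0,1)$. The action set may depend on the state. For a function $v$ of the state, let $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$. For a policy π, let $(\pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$ and $P^\pi Q=P(\pi Q)$. The Bellman operators
$$\mathcal B^\pi Q=r+\gamma P^\pi Q,\qquad \mathcal BQ=r+\gamma P\max_aQ(\cdot,a)$$
have fixed points $q^\pi$ and $q^*$. Norms are maximum norms, inequalities are entrywise, and $y^\pm=\max(\pm y,0)$.

Throughout, $\lambda,\varepsilon\in(0,1]$. Policies π and μ are *ε-close* if $\frac12\sum_a|\pi(a|s)-\mu(a|s)|\le\varepsilon$ for every $s$.

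**Return with Control Variate** Write $Q_t=Q(S_t,A_t)$, $\bar Q_t=(\pi Q)(S_t)$ and $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$. The return studied by Yang et al. (2019), following Sutton and Barto (2018), is
$$G_t=R_{t+1}+\gamma\big[(1-\lambda)\bar Q_{t+1}+\lambda(\rho_{t+1}G_{t+1}+\bar Q_{t+1}-\rho_{t+1}Q_{t+1})\big].$$
Replacing every ratio by 1 gives $G_t=Q_t+\sum_{l\ge t}(\gamma\lambda)^{l-t}\delta_l$, where $\delta_l=R_{l+1}+\gamma\bar Q_{l+1}-Q_l$. The expectation of $G_t-Q_t$ under μ is therefore
$$\Delta=(I-\gamma\lambda P^\mu)^{-1}(\mathcal B^\pi Q-Q).\tag{1}$$

**Ratio-Free Q(λ)** Let $\Delta_k$ be (1) computed from $Q_k,\pi_k,\mu_k$. We study
$$Q_{k+1}=Q_k+\alpha_k(\Delta_k+\xi_k),\tag{2}$$
with deterministic step-sizes $\alpha_k\in[0,1]$. In *control*, $\pi_k$ is greedy for $Q_k$ and $\mu_k$ is any policy ε-close to $\pi_k$. In *evaluation*, π and μ are fixed and ε-close.

The updates are *expected* if $\xi_k=0$. Expected updates with $\alpha_k=1$ form the *operator iteration* of Harutyunyan et al. (2016). The updates are *sampled* if the following holds.

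**Assumption 1.** There is a filtration $(\mathcal F_k)$, to which $Q_k,\pi_k,\mu_k,\xi_{k-1}$ are adapted, such that $\mathbb E[\xi_k|\mathcal F_k]=0$ and $\mathbb E[\|\xi_k\|^2|\mathcal F_k]\le C(1+\|Q_k\|^2)$. Moreover, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

The noise condition holds, for example, if rewards are bounded and each iteration draws one return from every state-action pair.

## 3 Ratio-Free Q(λ) for Control

### Convergence Analysis

Put
$$d=\varepsilon+\sqrt\varepsilon,\qquad \Lambda=\gamma(1+\lambda d).$$
Then $\Lambda<1$ if and only if $hd<1$.

**Theorem 1 (Trade-off for Control).** *Suppose $h(\varepsilon+\sqrt\varepsilon)<1$. For every finite MDP and every $Q_0$, the control iteration with expected updates satisfies*
$$\|Q_k-q^*\|\le\frac{2\|Q_0-q^*\|}{(1-\gamma\lambda)\sqrt\varepsilon}\prod_{j<k}\big(1-(1-\Lambda)\alpha_j\big).$$
*With sampled updates, $Q_k\to q^*$ almost surely.*

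*Proof.* See Appendix A. ∎

**Remark 1.** At $\varepsilon=1$ the condition is the known one, $2h<1$. For every $\varepsilon<1$ it is weaker, and the bound on λ grows by the factor $2/(\varepsilon+\sqrt\varepsilon)$.

### Instability beyond the Threshold

**Theorem 2 (Sharpness).**

**(I)** *If $h(\varepsilon+\sqrt\varepsilon)>1$, there are a finite deterministic MDP, an initial value $Q_0$ and ε-close behavior policies for which the operator iteration for control is periodic and nonconstant. All greedy actions along the cycle are unique.*

**(II)** *If $1/\sqrt{\varepsilon(1-\varepsilon)}<h<1/(2\varepsilon)$, the same holds with the ε-greedy behavior $\mu_k=(1-\varepsilon)\pi_k+\varepsilon\cdot\mathrm{uniform}$.*

*In both cases, if $2h\varepsilon<1$, the cycle attracts an open set of initial values, and $\pi_k$ is suboptimal infinitely often.*

*Proof.* See Appendix B. ∎

**An Unstable Example** The construction couples two kinds of states. At a *spike* state, exploration reaches an action whose value is about to rise by $U$. This sustains a spike of height $D=h\varepsilon(U+D)$, which then falls. At a *ramp* state, the greedy policy selects a spike just before it falls. This pushes the bottom of the ramp down by $hD$, while exploration lifts its top by $h\varepsilon U$. The ramp then rises in one step by $U=hD+h\varepsilon U$.

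The two balance equations have a positive solution exactly when $h(\varepsilon+\sqrt\varepsilon)=1$. Only one of the two links in the loop needs exploration, which explains the square root.

### The Effect of Step-size

The cycles depend on abrupt changes in $\Delta_k$. With a fixed exploration policy, damping suppresses them.

**Theorem 3 (Damped Updates).** *Let $\mu_k=(1-\varepsilon)\pi_k+\varepsilon\nu$ for a fixed policy ν. The control iteration with expected updates and constant step-size $\alpha>0$ converges to $q^*$ whenever*
$$\gamma(1+2\lambda\varepsilon)+\frac{4\alpha}{1-\gamma\lambda}<1.$$
*In particular, if $2h\varepsilon<1$, it converges for all small α, with a bound on α that does not depend on the MDP.*

*Proof.* See Appendix C. ∎

### Asynchronous Updates

Now give each entry in (2) its own step-size $\alpha_k(s,a)\in[0,1]$, with $\sum_k\alpha_k(s,a)=\infty$. For sampled updates, Assumption 1 is imposed on each entry.

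**Theorem 4 (Asynchronous Control).** *If $h(1+\varepsilon)<1$, the asynchronous control iteration converges to $q^*$ with expected updates, and almost surely with sampled updates. If $h(1+\varepsilon)>1$, it can be periodic and nonconstant, with expected updates and step-sizes in $\{0,1\}$.*

*Proof.* See Appendix D. ∎

### Cutting the Trace

For a deterministic greedy target π, Watkins's Q(λ), Tree-Backup(λ) and Retrace(λ) have the same expected update (see Munos et al. 2016):
$$\Delta=(I-\gamma P^w)^{-1}(\mathcal BQ-Q),\qquad w(a|s)=\lambda\mu(a|s)\mathbf 1\{a=\pi(s)\}.\tag{3}$$
Here $P^w$ is defined like $P^\pi$, with the weights $w$.

**Theorem 5 (Cut Traces).** *Consider $Q_{k+1}=Q_k+\Delta_k$ with (3), where $\mu_k$ is ε-close to $\pi_k$. If $h\varepsilon<1$, then $Q_k\to q^*$ from every $Q_0$. If $h\varepsilon>1$, the iteration has a cycle of length two on an MDP with two states and two actions.*

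*Proof.* See Appendix E. ∎

**Remark 2.** Munos et al. (2016) prove convergence for arbitrary behavior policies under the initial condition $\mathcal B^{\pi_0}Q_0\ge Q_0$. Theorem 5 locates the threshold beyond which that condition cannot be dropped.

## 4 Ratio-Free Q(λ) for Policy Evaluation

For $\alpha\in(0,1]$, define
$$\Gamma_\alpha=\gamma\max_{0\le y\le2/\alpha}\frac{(1-\varepsilon)\sqrt{1+\lambda(\lambda-\alpha)y^2}+\varepsilon(1+\lambda y)}{\sqrt{1+(1-\alpha)y^2}}.$$

**Theorem 6 (Policy Evaluation).** *Consider evaluation with expected updates and constant step-size α. If $\Gamma_\alpha<1$, then $Q_k\to q^\pi$ geometrically for every finite MDP and all ε-close policies. If $\Gamma_\alpha>1$, there are a finite MDP with three actions, ε-close policies of full support, and a $Q_0$ for which $Q_k$ is unbounded.*

*Proof.* See Appendix F. ∎

**Remark 3.** We have $\Gamma_1\le\gamma(1+2\lambda\varepsilon)$, with equality exactly when $\lambda=1$ or $\varepsilon=1$. So the known evaluation condition is sharp only in these two cases. For $\lambda,\varepsilon<1$, the Cauchy–Schwarz inequality gives
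$$\Gamma_1\le\gamma\Big[\varepsilon+\sqrt{(1-\varepsilon)^2+\tfrac{\lambda\varepsilon^2}{1-\lambda}}\Big]\le\gamma\Big[1+\frac{\lambda\varepsilon^2}{2(1-\lambda)(1-\varepsilon)}\Big].$$
Fix $\lambda\in(0,1)$ and let $\gamma\to1$. The known condition allows ε of order $1-\gamma$. Evaluation in fact tolerates order $\sqrt{1-\gamma}$, while control tolerates only order $(1-\gamma)^2$.

### Numerical Analysis

The following values are computed from the formulas above, with $\gamma=0.99$.

For $\varepsilon=0.005$, the known control bound is about $\lambda<0.005$, and the condition $2h\varepsilon<1$ holds for every λ. Theorem 1 gives convergence for $\lambda\le0.133$. Theorem 2 gives attracting ε-greedy cycles for $\lambda\ge0.144$.

For $\lambda=0.5$, the known evaluation bound is about $\varepsilon<0.010$. The exact thresholds for the operator iteration are about $0.133$ for evaluation and $0.00039$ for control.

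## 5 Related Works and Comparison

| Setting | Previous sufficient condition | Exact condition, up to its boundary |
|---|---|---|
| Control, synchronous | $2h<1$ | $h(\varepsilon+\sqrt\varepsilon)<1$ |
| Control, asynchronous | $2h<1$ | $h(1+\varepsilon)<1$ |
| Control, cut traces | $\mathcal B^{\pi_0}Q_0\ge Q_0$ | $h\varepsilon<1$, for arbitrary $Q_0$ |
| Evaluation | $2h\varepsilon<1$ | $\Gamma_\alpha<1$ |

*Table 1: Conditions for convergence on every finite MDP.*

The closest work is Harutyunyan et al. (2016), who introduced the operator (1) and obtained their conditions from one-step contraction bounds. Kozuno et al. (2021) give an example in which this algorithm oscillates. Tang et al. (2024) extend the contraction analysis to return distributions. We know of no earlier matching upper and lower bounds.

A similar residual form and a stability analysis appear in Yang et al. (2019). The expected-update matrix displayed in their main text contains $(I-\gamma\lambda P^\mu)^{-1}(\gamma P^\pi-I)$, which is the matrix analyzed in Theorem 6.

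Several ingredients have earlier sources. When $\mu_k=\pi_k$, the operator iteration is the λ-policy iteration of Bertsekas and Ioffe (1996). Tracking one side of the Bellman residual is standard for such methods (Tsitsiklis 2002; Scherrer 2013), and our treatment of noise follows Tsitsiklis. There, the residual obeys a closed recursion. Here exploration feeds the error back into it, and the threshold comes from this feedback. Williams and Baird (1993) showed that asynchronous policy iteration can cycle without a monotone start, which anticipates the failures in Theorems 4 and 5.

## 6 Conclusion

We determined how long a trace can be when a control variate is the only off-policy correction. For control, the threshold is $\gamma\lambda(\varepsilon+\sqrt\varepsilon)=1-\gamma$. Asynchronous control, cut traces and evaluation each have their own exact threshold.

We have not classified the boundary cases of equality, and our counterexamples use expected updates. In particular, we do not decide whether Theorem 3 extends to sampled ε-greedy updates with vanishing step-sizes.

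## References

- Bertsekas, D. P., and Ioffe, S. 1996. Temporal differences-based policy iteration and applications in neuro-dynamic programming. MIT report LIDS-P-2349.
- Bertsekas, D. P., and Tsitsiklis, J. N. 1996. *Neuro-Dynamic Programming*. Athena Scientific.
- Harutyunyan, A.; Bellemare, M. G.; Stepleton, T.; and Munos, R. 2016. Q(λ) with off-policy corrections. *ALT*.
- Kozuno, T.; Tang, Y.; Rowland, M.; Munos, R.; Kapturowski, S.; Dabney, W.; Valko, M.; and Abel, D. 2021. Revisiting Peng's Q(λ) for modern reinforcement learning. *ICML*.
- Munos, R.; Stepleton, T.; Harutyunyan, A.; and Bellemare, M. G. 2016. Safe and efficient off-policy reinforcement learning. *NeurIPS*.
- Scherrer, B. 2013. Performance bounds for λ policy iteration and application to the game of Tetris. *JMLR* 14.
- Sutton, R. S., and Barto, A. G. 1998; second edition 2018. *Reinforcement Learning: An Introduction*. MIT Press.
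- Tang, Y.; Rowland, M.; Munos, R.; Ávila Pires, B.; and Dabney, W. 2024. Off-policy distributional Q(λ): Distributional RL without importance sampling. arXiv preprint.
- Tsitsiklis, J. N. 2002. On the convergence of optimistic policy iteration. *JMLR* 3.
- Williams, R. J., and Baird, L. C. 1993. Analysis of some incremental variants of policy iteration. Northeastern University report NU-CCS-93-11.
- Yang, L.; Zhang, Y.; Wen, J.; Zheng, Q.; Li, P.; and Pan, G. 2019. Expected Sarsa(λ) with control variate for variance reduction. arXiv:1906.11058.

## Appendix A: Proof of Theorem 1

If π and μ are ε-close, then $\sum_a\min(\pi(a|s),\mu(a|s))\ge1-\varepsilon$. Hence there are policies $\sigma,\pi',\mu'$ with
$$\pi=(1-\varepsilon)\sigma+\varepsilon\pi',\qquad \mu=(1-\varepsilon)\sigma+\varepsilon\mu'.\tag{4}$$
The matrix $(I-\gamma\lambda P^\mu)^{-1}$ is nonnegative, with row sums $1/(1-\gamma\lambda)$. We write
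$$K=\gamma(P^\pi-\lambda P^\mu),\qquad x=Q-q^*,\qquad \hat x=x+\Delta,\qquad b=\mathcal BQ-Q.$$

**Lemma 1.** *Let π and μ be ε-close.*

*(a) If $-m\le y\le M$ with $m,M\ge0$, then $Ky\le\gamma[(1-\lambda+\lambda\varepsilon)M+\lambda\varepsilon m]$.*

*(b) We have $Q+\Delta=(I-\gamma\lambda P^\mu)^{-1}(r+KQ)$. For fixed π and μ, this affine map of $Q$ is Lipschitz with constant $\beta=\frac{\gamma(1-\lambda+2\lambda\varepsilon)}{1-\gamma\lambda}$. Moreover, $\beta<1$ if and only if $2h\varepsilon<1$.*

*If π is greedy for $Q$, then also:*

*(c) $\hat x=(\mathcal BQ-q^*)+\gamma\lambda P^\mu\Delta$, and $(I-\gamma\lambda P^\mu)\hat x=(\mathcal BQ-q^*)-\gamma\lambda P^\mu x\le Kx$.*

*(d) If $Q'=Q+\alpha(\Delta+\xi)$, then $\mathcal BQ'-Q'\ge(1-\alpha)b+\alpha K\Delta+\alpha(\gamma P^\pi-I)\xi$.*

*Proof.* By (4),
$$\pi-\lambda\mu=[(1-\lambda)(1-\varepsilon)\sigma+\varepsilon\pi']-\lambda\varepsilon\mu'.$$
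The bracket is nonnegative with total mass $1-\lambda+\lambda\varepsilon$, which proves (a).

Equation (1) says that $Q+\Delta=\mathcal B^\pi Q+\gamma\lambda P^\mu\Delta$. Rearranging gives the identities in (b) and (c). The Lipschitz constant follows from (a). The inequality in (c) follows from $\mathcal BQ-q^*\le\mathcal B^\pi Q-\mathcal B^\pi q^*=\gamma P^\pi x$.

For (d), use $\mathcal BQ'-Q'\ge\mathcal B^\pi Q'-Q'=b+(\gamma P^\pi-I)(Q'-Q)$ and $(\gamma P^\pi-I)\Delta=K\Delta-b$. ∎

For arbitrary vectors $x$ and $b$, define
$$L(x,b)=\max\Big\{\|x^-\|,\ \frac{\|x^+\|}{\sqrt\varepsilon},\ \frac{\|b^-\|}{(1-\gamma\lambda)d}\Big\}.$$
This function is subadditive, positively homogeneous, nonincreasing in $b$, and at least $\|x\|$.

**Lemma 2.** *If π is greedy for $Q$, μ is ε-close to π, and $\Lambda<1$, then $L(\hat x,K\Delta)\le\Lambda L(x,b)$.*

*Proof.* Write $L=L(x,b)$, so that $-L\le x\le\sqrt\varepsilon L$. By (1), $\Delta\ge-dL$. Note also that $\Lambda-\gamma\lambda\le\Lambda(1-\gamma\lambda)$.

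First, $\mathcal BQ-q^*\ge-\gamma L$. So Lemma 1(c) gives
$$\hat x\ge-\gamma L-\gamma\lambda dL=-\Lambda L.$$

Second, by Lemma 1(a) and (c),
$$(I-\gamma\lambda P^\mu)\hat x\le\gamma\big[(1-\lambda+\lambda\varepsilon)\sqrt\varepsilon+\lambda\varepsilon\big]L=(\Lambda-\gamma\lambda)\sqrt\varepsilon L.$$
Thus $\hat x\le\Lambda\sqrt\varepsilon L$.

Third, $\Delta=\hat x-x\le(1+\sqrt\varepsilon)L$. Apply Lemma 1(a) to $-\Delta$ and use $\varepsilon(1+\sqrt\varepsilon)=\sqrt\varepsilon\,d$:
$$-K\Delta\le\gamma\big[(1-\lambda+\lambda\varepsilon)d+\lambda\sqrt\varepsilon\,d\big]L=(\Lambda-\gamma\lambda)dL\le\Lambda(1-\gamma\lambda)dL.\qquad∎$$

**Expected updates.** We have $x_{k+1}=(1-\alpha_k)x_k+\alpha_k\hat x_k$. Lemmas 1(d) and 2 give
$$L(x_{k+1},b_{k+1})\le\big(1-(1-\Lambda)\alpha_k\big)L(x_k,b_k).$$
Since $\|b_0\|\le2\|x_0\|$, we have $L(x_0,b_0)\le2\|x_0\|/((1-\gamma\lambda)\sqrt\varepsilon)$. This proves the stated bound.

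**Sampled updates.** We use two standard facts (Bertsekas and Tsitsiklis 1996, Proposition 4.7 and Corollary 4.1). Both assume the step-size conditions of Assumption 1, and both allow a separate step-size for each entry.

- **(F1)** Let $Q_{k+1}=(1-\alpha_k)Q_k+\alpha_k(\hat Q_k+\xi_k)$, with noise as in Assumption 1. If $\hat Q_k$ is adapted and $\|\hat Q_k\|\le\beta\|Q_k\|+C$ with $\beta<1$, then $Q_k$ is bounded almost surely.
- **(F2)** Let $W_{k+1}=(1-\alpha_k)W_k+\alpha_k\zeta_k$, where $\zeta_k$ is a martingale difference with $\sup_k\mathbb E[\|\zeta_k\|^2|\mathcal F_k]<\infty$ almost surely. Then $W_k\to0$ almost surely.

Since $2h\varepsilon\le hd<1$, Lemma 1(b) and (F1) show that $Q_k$ is bounded. Let $W_k$ and $Z_k$ be the recursions in (F2), started at zero and driven by $\xi_k$ and $(\gamma P^{\pi_k}-I)\xi_k$ respectively. Both tend to zero.

Put $\tilde L_k=L(x_k-W_k,b_k-Z_k)$. The noise terms cancel in the differences, so Lemmas 1(d) and 2 give
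$$\tilde L_{k+1}\le(1-\alpha_k)\tilde L_k+\alpha_k\Lambda L(x_k,b_k)\le\big(1-(1-\Lambda)\alpha_k\big)\tilde L_k+\alpha_kL(W_k,Z_k).$$
As $\sum_k\alpha_k=\infty$ and $L(W_k,Z_k)\to0$, we get $\tilde L_k\to0$. Hence $x_k\to0$. ∎

## Appendix B: Proof of Theorem 2

### Cycles from Periodic Profiles

Fix a period $p\ge2$. A state is a pair $(\tau,j)$, where τ is a type and $j\in\mathbb Z_p$. Each type has a *profile* $f_\tau:\mathbb Z_p\to\mathbb R$ and a list of actions. An action $a=(\tau',i,c)$ pays $c$ and moves from $(\tau,j)$ to $(\tau',j+1-i)$. Its *signal* is
$$q_a(t)=c+\gamma f_{\tau'}(t-i).$$

**Lemma 3.** *Suppose that, for each type τ and each $t\in\mathbb Z_p$, a distribution $\mu_{\tau,t}$ on its actions satisfies*
$$f_\tau(t)=\max_aq_a(t)+\lambda\sum_a\mu_{\tau,t}(a)\,[q_a(t+1)-q_a(t)].\tag{5}$$
*Then $Q_k((\tau,j),a)=q_a(j+k+1)$ follows the operator iteration for control with behavior $\mu_k(\cdot|\tau,j)=\mu_{\tau,j+k+1}$.*

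*Proof.* We have $Q_k=r+\gamma PV_k$, where $V_k(\tau,j)=f_\tau(j+k)$. Equation (5) at $t=j+k+1$ reads
$$V_{k+1}=\max_aQ_k(\cdot,a)+\lambda\mu_k(Q_{k+1}-Q_k).$$
Thus $Q_{k+1}=\mathcal BQ_k+\gamma\lambda P^{\mu_k}(Q_{k+1}-Q_k)$, which means $Q_{k+1}-Q_k=\Delta_k$. ∎

We use a type `ramp` with profile $f$ and a type `spike` with profile $g$. A *probe* is an action with reward $-C$, where $C$ is so large that it is never greedy. Put
$$\ell=\lambda(1-\varepsilon),\qquad \omega=\frac{\gamma\ell}{1-\gamma+\gamma\ell}\in[0,1),$$
so that
$$\omega=\gamma(1-\ell)\omega+\gamma\ell.\tag{6}$$
We list the ramp profile for $t=1,\dots,p$, identifying $p$ with $0$ and taking $\omega^0=1$.

### Part (I)

Decreasing ε only restricts the behavior policies. The quantity Λ is continuous and increasing in ε, and equals 1 at a positive value of ε. So we may assume $0<\Lambda-1<\gamma\sqrt\varepsilon$.

Let $D=\sqrt\varepsilon$. Choose $p$ so that $\kappa=1/(1-\omega^{p-1})<hd$, and put $\eta=(1-\gamma)(hd-\kappa)$. Since $\kappa\ge1$, we have $0<\eta\le\Lambda-1<\gamma D$. Define
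$$f(t)=h\varepsilon-\kappa\omega^{p-t},\qquad g(t)=D\,\mathbf 1\{t=0\}.$$
The profile $f$ is smallest at $0$, and $f(1)-f(0)=1$.

Both types have the probes $(\mathtt{ramp},i,-C)$ for $i\in\mathbb Z_p$. The signal of probe $i$ rises by γ from time $i$ to time $i+1$.

**Ramp states** have two further actions:
$$\mathtt{stay}=(\mathtt{ramp},0,0),\qquad \mathtt{leave}=(\mathtt{spike},0,\gamma f(0)+\eta-\gamma D).$$
Their signals are $\gamma f(t)$ and $\gamma f(0)+\eta-\gamma D\,\mathbf 1\{t\ne0\}$. Hence `leave` is the unique greedy action at $t=0$, and `stay` is the unique greedy action otherwise.

At $t=0$, let the behavior be greedy. The right side of (5) is $\gamma f(0)+\eta-\gamma\lambda D$. This equals $f(0)$, because $(1-\gamma)(h\varepsilon-\kappa)=\eta-\gamma\lambda D$.

At $t\ne0$, let the behavior take probe $t$ with probability ε and `stay` otherwise. The right side of (5) is
$$\gamma(1-\ell)f(t)+\gamma\ell f(t+1)+\gamma\lambda\varepsilon.$$
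This equals $f(t)$, by (6) and $\gamma\lambda\varepsilon=(1-\gamma)h\varepsilon$.

**Spike states** have the further actions $(\mathtt{spike},i,c_i)$ for $i\in\mathbb Z_p$, where
$$c_i=-\gamma(1-\lambda)D+(1+\gamma-\Lambda)D\,\mathbf 1\{i=0\}.$$
Their signals are $c_i+\gamma D\,\mathbf 1\{t=i\}$. Since $0<1+\gamma-\Lambda<\gamma$, action $t$ is the unique greedy action at time $t$. Its signal then falls by $\gamma D$.

At $t\ne0$, let the behavior be greedy. The right side of (5) is $c_t+\gamma D-\gamma\lambda D=0$.

At $t=0$, let the behavior take probe $0$ with probability ε and the greedy action otherwise. The right side of (5) is
$$(1-\gamma\lambda d)D+\gamma\lambda\varepsilon(1+D)=D,$$
since $dD=\varepsilon(1+D)$.

Thus (5) holds everywhere, and Lemma 3 gives a nonconstant cycle.

### Part (II)

We first give each state a single probe, which the behavior always takes with probability ε. Otherwise it acts greedily.

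Let $h'=h(1-\varepsilon)$, so that $1-\omega=1/(1+h')$ and $h\varepsilon h'>1$. Choose $\kappa\in(0,h')$ close to $h'$, and then $p$ large, so that
$$\eta=(1-\gamma)(h'-\kappa)<\gamma,\qquad J=\kappa(1-\omega^{p-1})>\frac1{h\varepsilon}.$$
Define $f(t)=-\kappa\omega^{p-t}$ and $g(t)=\mathbf 1\{t=0\}$. Add a type `sink` with profile zero and the single action $(\mathtt{sink},0,0)$, for which (5) is trivial.

**Ramp states** have `stay`, the action $\mathtt{leave}=(\mathtt{spike},0,\gamma f(0)+\eta-\gamma)$, and the probe $(\mathtt{sink},0,-C)$. The greedy actions are as in Part (I). At $t=0$, the right side of (5) is $\gamma f(0)+\eta-\gamma\ell$, which equals $f(0)$ because $\gamma\ell=(1-\gamma)h'$. At $t\ne0$, equation (5) follows from (6).

**Spike states** have the probe $(\mathtt{ramp},0,-C)$ and the actions $(\mathtt{spike},i,c_i'-\gamma(1-\ell))$, where
$$c_i'=\mathbf 1\{i=0\}-\gamma\lambda\varepsilon\,[f(i+1)-f(i)].$$
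We check that every $c_i'$ lies in $[0,\gamma)$.

- For $i=0$, we have $c_0'=1-(1-\gamma)h\varepsilon J<\gamma$. Also $c_0'>0$, because $\gamma\lambda\varepsilon J<h\varepsilon<\frac12$.
- For $i\ne0$, we have $0\le f(i)-f(i+1)\le\kappa(1-\omega)<1$.

Hence action $t$ is the unique greedy action at time $t$, and (5) holds by the definition of $c_t'$.

**Uniform exploration.** Freeze the periodic sequence $\pi_k$ just constructed, and let the exploration policy ν vary. By Lemma 1(b), the composition of $p$ steps is an affine contraction that depends continuously on ν. Its fixed point therefore also depends continuously on ν. For ν close to the point mass on the probe, the resulting periodic sequence is nonconstant and each $\pi_k$ is still uniquely greedy. It is thus a cycle of the control iteration.

Now replace each probe by $m$ identical copies with equal initial values. The copies keep equal values. Uniform exploration then acts as a policy ν that tends to the point mass as $m\to\infty$. A large $m$ proves (II).

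### Attraction

Suppose $2h\varepsilon<1$, and in Part (I) keep the same periodic sequence of behavior policies. Near the cycle, the greedy policies are unchanged. By Lemma 1(b), each step then shrinks the distance to the cycle by the factor $\beta<1$.

If $\pi_k$ is optimal, the affine map of step $k$ fixes $q^*$, so $\|x_{k+1}\|\le\beta\|x_k\|$. Since the iterates do not converge, $\pi_k$ is suboptimal infinitely often. ∎

## Appendix C: Proof of Theorem 3

Let $\ell=\lambda(1-\varepsilon)$ and $n_k=\|\Delta_k\|$. Define the state functions
$$y_k=\pi_k\Delta_k,\qquad z_k=\nu\Delta_k,\qquad u_k=\frac{\pi_{k+1}Q_{k+1}-\pi_kQ_k}{\alpha}.$$
Greediness gives $y_k\le u_k\le\pi_{k+1}\Delta_k$. From the definitions,
$$\Delta_k=b_k+\gamma P(\ell y_k+\lambda\varepsilon z_k),\qquad b_{k+1}-b_k=\alpha(\gamma Pu_k-\Delta_k).\tag{7}$$

Let $\varphi_k=\|(\Delta_{k+1}-\Delta_k)^-\|$. Then $y_{k+1}\ge u_k-\varphi_k\ge y_k-\varphi_k$. Because ν is fixed, also $z_{k+1}\ge z_k-\varphi_k$. By (7),
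$$\Delta_{k+1}-\Delta_k\ge-2\alpha n_k-\gamma\lambda\varphi_k,$$
so $\varphi_k\le2\alpha n_k/(1-\gamma\lambda)$. Therefore $e_k=u_k-y_k$ satisfies
$$0\le e_k\le y_{k+1}-y_k+\frac{2\alpha n_k}{1-\gamma\lambda}.\tag{8}$$
Combining the two equations in (7) gives
$$b_{k+1}=(1-\alpha)b_k+\alpha\gamma P\big[(1-\ell)y_k-\lambda\varepsilon z_k+e_k\big].\tag{9}$$

Fix $m\le k$, and put $\bar n=\max_{m\le i\le k}n_i$. The weights $w_i=\alpha(1-\alpha)^{k-1-i}$, for $m\le i<k$, are increasing, are at most α, and sum to at most 1. Summation by parts gives $\sum_iw_i(y_{i+1}-y_i)\le2\alpha\bar n$. By (8),
$$0\le\sum_iw_ie_i\le\frac{4\alpha\bar n}{1-\gamma\lambda}.$$

Unroll (9) from $m$ to $k$, and use $n_k\le\|b_k\|+\gamma\lambda n_k$. This gives
$$n_k\le(1-\alpha)^{k-m}\|b_m\|+\theta\max_{m\le i\le k}n_i,\qquad \theta=\gamma(1+2\lambda\varepsilon)+\frac{4\alpha}{1-\gamma\lambda}<1.$$
Taking $m=0$ shows $\sup_kn_k\le\|b_0\|/(1-\theta)$. Letting $k\to\infty$ and then $m\to\infty$ gives $\limsup n_k\le\theta\limsup n_k$. Hence $\Delta_k\to0$ and $b_k\to0$. Finally, $\|x_k\|\le\|b_k\|/(1-\gamma)\to0$. ∎

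## Appendix D: Proof of Theorem 4

**Convergence.** Let $L'(x)=\max\{\|x^-\|,\|x^+\|/\varepsilon\}$. Lemma 1(a) and (c) give
$$-\gamma(1+\lambda\varepsilon)L'(x)\le(I-\gamma\lambda P^\mu)\hat x\le\varepsilon\gamma(1+\lambda\varepsilon)L'(x).$$
Thus $L'(\hat x)\le\beta'L'(x)$, where $\beta'=\gamma(1+\lambda\varepsilon)/(1-\gamma\lambda)$. The condition $h(1+\varepsilon)<1$ is equivalent to $\beta'<1$.

For expected updates, $L'(x_k)$ is nonincreasing, and we put $W_k=0$. For sampled updates, $2h\varepsilon<1$, so (F1) gives boundedness, and we take $W_k\to0$ as in Appendix A. In both cases $\bar L=\limsup L'(x_k)$ is finite, and entrywise
$$x_{k+1}-W_{k+1}=(1-\alpha_k)(x_k-W_k)+\alpha_k\hat x_k.$$
The step-sizes of each entry have infinite sum. Hence all limit points of each entry lie in $[-\beta'\bar L,\varepsilon\beta'\bar L]$. So $\bar L\le\beta'\bar L$, and $\bar L=0$.

**A cycle.** Since $\gamma\lambda<1$, we may decrease ε so that $1-\gamma<\gamma\lambda(1+\varepsilon)<1$. With $\ell=\lambda(1-\varepsilon)$, put
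$$c=\frac{(\gamma\ell)^{p-1}}{\sum_{j=0}^{p-2}(\gamma\ell)^j},\qquad \eta=1-\gamma\lambda(1+\varepsilon)+c,\qquad H=\frac{\gamma\lambda\varepsilon-c}{1-\gamma}.$$
Choose $p\ge3$ so large that $0<\eta<\gamma$. The states are $\mathbb Z_p$. The actions at state $s$ and their initial values are as follows.

| Action | Next state | Reward | Initial value $Q$ |
|---|---|---|---|
| `forward` | $s+1$ | $0$ | $\gamma H-\gamma\mathbf 1\{s=0\}$ |
| `stay` | $s$ | $-\eta$ | $\gamma H-\eta$ |
| probe $s'$, for each $s'$ | $s'$ | $-1$ | $\gamma(H-1)-1$ |

The unique greedy action is `stay` at state 0 and `forward` elsewhere. The behavior is greedy at state 0. Elsewhere it takes probe 1 with probability ε and `forward` otherwise.

Define $V(p)=V(0)=H-1$, and
$$V(s)=H+c+\gamma\ell\,(V(s+1)-H),\qquad 1\le s<p.$$
The choice of $c$ gives $V(1)=H$. Let $\hat Q=r+\gamma PV$. The function $\max_aQ(\cdot,a)+\lambda\mu(\hat Q-Q)$ equals
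$$\gamma H-\eta-\gamma\lambda=V(0)\quad\text{at }s=0,$$
$$\gamma H+\gamma\ell\,(V(s+1)-H)+\gamma\lambda\varepsilon=V(s)\quad\text{at }s\ne0.$$
As in Lemma 3, it follows that $Q+\Delta=\hat Q$.

Now use step-size 1 on $(0,\mathtt{forward})$, $(-1,\mathtt{forward})$, $(1,\mathtt{stay})$ and all probes leading to state 0. Use step-size 0 elsewhere. The first entry becomes $\gamma H$, the second becomes $\gamma(H-1)$, and the rest keep their values.

The result is the initial table rotated by one state. Repeating the rotated step gives a nonconstant cycle in which every entry is updated at least once every $p$ steps. ∎

## Appendix E: Proof of Theorem 5

**Convergence.** The matrix $(I-\gamma P^w)^{-1}$ is nonnegative, with row sums at most $1/(1-\gamma\lambda)$. Hence $\Delta_k\ge-\|b_k^-\|/(1-\gamma\lambda)$.

As in Lemma 1(d), $b_{k+1}\ge\gamma(P^{\pi_k}-P^{w_k})\Delta_k$. This matrix is nonnegative, with row sums at most $\gamma(1-\lambda+\lambda\varepsilon)$. Thus
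$$\|b_{k+1}^-\|\le\frac{\gamma(1-\lambda+\lambda\varepsilon)}{1-\gamma\lambda}\|b_k^-\|,$$
and $\|b_k^-\|\to0$ when $h\varepsilon<1$.

Iterating $\mathcal B$ on $\mathcal BQ_k\ge Q_k-\|b_k^-\|$ gives $\|x_k^+\|\le\|b_k^-\|/(1-\gamma)\to0$. Finally, $Q_{k+1}=\mathcal BQ_k+\gamma P^{w_k}\Delta_k$ gives
$$\|x_{k+1}^-\|\le\gamma\|x_k^-\|+\frac{\gamma\lambda}{1-\gamma\lambda}\|b_k^-\|,$$
so $\|x_k^-\|\to0$.

**A cycle.** Take the states $\{0,1\}$ and the actions `stay` and `switch`, with
$$r(\mathtt{stay})=-\gamma(1-\lambda),\qquad r(\mathtt{switch})=r(\mathtt{stay})+1-\gamma\lambda\varepsilon.$$
The behavior acts greedily with probability $1-\varepsilon$ and takes `stay` otherwise. Put $V_k(s)=\mathbf 1\{s\equiv k \bmod 2\}$ and $Q_k=r+\gamma PV_k$.

If $h\varepsilon>1$, then $0<1-\gamma\lambda\varepsilon<\gamma$. So the unique greedy action moves to state $k\bmod2$, and its value falls by γ from $Q_k$ to $Q_{k+1}$. The function $\max_aQ_k(\cdot,a)+w_k(Q_{k+1}-Q_k)$ therefore equals
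$$r(\mathtt{stay})+\gamma-\gamma\lambda=0\quad\text{at }s\equiv k,$$
$$r(\mathtt{switch})+\gamma-\gamma\lambda(1-\varepsilon)=1\quad\text{at }s\equiv k+1.$$
This is $V_{k+1}$. Hence $Q_{k+1}=Q_k+\Delta_k$, and the iteration has period two. ∎

## Appendix F: Proof of Theorem 6

Each step multiplies the error $Q_k-q^\pi$ by
$$E=I-\alpha(I-\gamma\lambda P^\mu)^{-1}(I-\gamma P^\pi).$$
For complex $z$, the equation $Ev=(1+\alpha z)v$ is equivalent to $(1+z)v=\gamma(P^\pi+\lambda zP^\mu)v$. By (4), this is
$$(1+z)v=\gamma\big[(1-\varepsilon)(1+\lambda z)P^\sigma+\varepsilon P^{\pi'}+\varepsilon\lambda zP^{\mu'}\big]v.\tag{10}$$

On $\Omega=\{z:|1+\alpha z|\ge1\}\cup\{\infty\}$, define
$$\psi(z)=\gamma\,\frac{(1-\varepsilon)|1+\lambda z|+\varepsilon+\varepsilon\lambda|z|}{|1+z|}.$$
Since $-1\notin\Omega$, ψ is a sum of moduli of functions holomorphic on a neighborhood of Ω in the Riemann sphere. It is therefore subharmonic, and attains its maximum over Ω on the circle $|1+\alpha z|=1$.

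On this circle, $y=|z|$ ranges over $[0,2/\alpha]$ and $2\operatorname{Re}z=-\alpha y^2$. Hence
$$|1+z|^2=1+(1-\alpha)y^2,\qquad |1+\lambda z|^2=1+\lambda(\lambda-\alpha)y^2.$$
So $\max_\Omega\psi=\Gamma_\alpha$.

**Convergence.** Suppose $E$ has an eigenvalue $1+\alpha z$ of modulus at least 1. Taking norms in (10) gives $\psi(z)\ge1$. Thus $\Gamma_\alpha<1$ implies that $E$ has spectral radius below 1.

**Divergence.** Suppose $\Gamma_\alpha>1$. By continuity, there is a finite $z$ with $|1+\alpha z|>1$ and $\psi(z)>1$. By aligning phases, we can choose $z_0,z_1,z_2$ of modulus $1/\psi(z)<1$ such that
$$1+z=\gamma\big[(1-\varepsilon)(1+\lambda z)z_0+\varepsilon z_1+\varepsilon\lambda zz_2\big].\tag{11}$$

For large $p$, all three lie in the convex hull of the powers of $\chi=e^{2\pi\mathrm i/p}$. So there are distributions $m_0,m_1,m_2$ on $\mathbb Z_p$ with $\sum_jm_a(j)\chi^j=z_a$.

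Take the states $\mathbb Z_p$ and zero rewards. Let action $a\in\{0,1,2\}$ move from $s$ to $s+j$ with probability $m_a(j)$. At every state, put
$$\pi=(1-\varepsilon,\varepsilon,0),\qquad \mu=(1-\varepsilon,0,\varepsilon).$$
The vector $v(s,a)=\chi^sz_a$ satisfies
$$P^\pi v=[(1-\varepsilon)z_0+\varepsilon z_1]v,\qquad P^\mu v=[(1-\varepsilon)z_0+\varepsilon z_2]v.$$
By (11), $Ev=(1+\alpha z)v$, so $E$ has spectral radius above 1.

Mixing both policies with the same small amount of the uniform policy gives them full support and keeps them ε-close. By continuity, the spectral radius stays above 1. Since $E$ is real, some real initial value has an unbounded orbit. ∎
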